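# A Short Proof of Value Iteration Convergence for Timely CPU Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A processor that produces status updates can trade energy for freshness by choosing when to sleep and how fast to run. Zhou, Zhang, Yang and Yates formulated this tradeoff as a constrained semi-Markov decision process (SMDP), for both predictable task size (PTS) and unpredictable task size (UTS). Their main theorem states that value iteration converges to a solution of the optimality equation. We give a short, self-contained proof in their model: bounded i.i.d. task sizes, batch times in a compact positive interval, and velocity saturation parameter $\alpha\in(1,2]$. For all values of the Dinkelbach and dual variables, exact value iteration converges uniformly once its linear drift is subtracted. The drift vanishes at the optimal values. The proof rests on one elementary inequality, which shows that the optimal policy at least halves the distance between two states in root mean square. This replaces the original span contraction, which fails in this model. The same argument yields a convex value function and a threshold waiting rule, and it leads to an exactly optimal stationary deterministic policy.

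**Index Terms.** Age of information, CPU scheduling, value iteration, average cost.

## I. Introduction

### A. Background

Many monitoring systems must process a measurement before they can report it. The age of information (AoI) [3] at the monitor then depends on the processor. Running faster delivers fresher updates but costs more energy, while sleeping saves energy and lets the age grow.

Zhou *et al.* [1], [2] minimize the average AoI of such a system under an average power constraint. They reduce the problem to an average-cost one on an interval of states and solve it by value iteration. Their central guarantee is the convergence theorem [1, Theorem 3], whose limit is characterized by the optimality equation [1, Theorem 2].

Both proofs in [1] require the next-state distributions of any two actions to overlap by a fixed amount. In this model, however, each action leads to finitely many states, and two actions typically lead to disjoint sets of states. Section V gives an instance in which the Bellman operator is not a span contraction. We know of no other proof of the convergence theorem.

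### B. Contributions

We compare two runs of the optimal policy on the same task sizes. The runs need not meet, but the curvature of the energy function pulls them together. Under the assumptions of Section III, our contributions are as follows.

- *One Inequality for PTS and UTS:* Inequality (12) follows from the Bernoulli and Hölder inequalities. It covers both systems and includes the speed limits without a case analysis.
- *Optimality Equation and Convergence:* This inequality gives a solution of the optimality equation whose policy contracts distances (Theorem 1). A maximum principle then proves that exact value iteration converges after its drift is subtracted (Theorem 2). Beyond calculus, we use only the Arzelà–Ascoli and Schauder theorems. No result from the theory of Markov decision processes or from [1] is used.
- *Structure Without Further Work:* The threshold form of the optimal wait takes a separate second-derivative analysis in [1, Appendix G]. Convexity of the value function is assumed in [1, Propositions 1 and 3]. Here both can be read off the solution.
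- *Exact Stationarity:* A stationary deterministic policy is optimal among all causal policies (Corollary 1). This strengthens the asymptotic statement of [1, Theorem 1] and needs no quantization.

## II. Related Work

In this section, we place the proof within two lines of work and identify the ideas that it borrows.

### A. Age of Information and CPU Scheduling

Sun *et al.* [4] showed that a source can lower its age by waiting, and found the threshold rule $z(y)=[\sigma-y]^+$ for i.i.d. service times. Yao *et al.* [5] studied speed scaling under deadlines. Arafa and Ulukus [6] minimized age when transmission delays depend on the energy spent. Our model, its reduction by Dinkelbach's method [7], and the algorithm are those of [1], [2]. The form (9) of our candidate value function is suggested by the envelope formula and the water-filling rule in [1, Lemma 3 and Corollary 1]. *Those formulas describe a solution that is already given, whereas we use them to construct one.*

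### B. Undiscounted Value Iteration

Span contraction under an overlap condition is treated by Puterman [8, Section 6.6]. Hordijk *et al.* [9] and Schweitzer and Federgruen [10] proved convergence for countable and finite state spaces under aperiodicity conditions. Our maximum principle adapts their classical method of studying limit points of the error. Fathi [11] used a related compactness argument for the Lax–Oleinik semigroup. Driving two runs with the same randomness is standard for iterated random functions [12].

On continuous spaces, Demirci *et al.* [13] solve the optimality equation when the transition kernel is a Wasserstein contraction in the state; see also [14]. Such a condition does not make value iteration converge. For example, take two states and let the action name the next state. Let the two moves cost $1$ and $-1$, and let staying cost $2$. The kernel does not depend on the state, yet the iterates alternate between $(0,0)$ and $(1,-1)$. *Periodic behavior must therefore be excluded using the costs of this particular problem.*

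## III. System Model

In this section, we recall the model of [1], writing PTS and UTS in a common form.

*Notation:* We write $[b]=\{1,\dots,b\}$, $u\vee v=\max(u,v)$, $[u]^+=u\vee0$, and $\operatorname{span}(R)=\max R-\min R$.

### A. Tasks, Speed and Energy

The task sizes $X_1,X_2,\dots$ are i.i.d. copies of a random number of batches $X\in[b]$. A batch executed in time $t$ uses energy $t^{-k}$. Throughout,

$$0<\tau_{\min}\le t\le\tau_{\max}<\infty,\qquad \alpha\in(1,2],\qquad k\triangleq\frac{2}{\alpha-1}\ge2. \tag{1}$$

A CPU schedule is a vector $\boldsymbol\tau\in\mathcal T\triangleq[\tau_{\min},\tau_{\max}]^b$. In PTS, every batch of a task of size $x$ takes time $\tau_x$. Unequal times within a PTS task do not help: replacing them by their mean preserves the service time and, by convexity, does not raise the energy. In UTS, the $j$th batch takes time $\tau_j$. The service time and energy are thus

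$$L(x;\boldsymbol\tau)=\sum_j w_j(x)\tau_j,\qquad W(x;\boldsymbol\tau)=\sum_j w_j(x)\tau_j^{-k},\qquad w_j(x)=\begin{cases}x\,\mathbf 1\{j=x\},&\text{(PTS)},\\ \mathbf 1\{j\le x\},&\text{(UTS)}.\end{cases} \tag{2}$$

Their means over $X$ are $\bar L(\boldsymbol\tau)$ and $\bar W(\boldsymbol\tau)$. Coordinates with $\mathbb E[w_j(X)]=0$ are never used, and we delete them.

### B. Problem Formulation

The state $y\in\mathcal Y\triangleq[\tau_{\min},b\tau_{\max}]$ is the previous service time. An action $\boldsymbol a=(z,\boldsymbol\tau)$ consists of a wait $z\ge0$ and a schedule. The next state is $L(X;\boldsymbol\tau)$. Let $s=y+z$ be the age at which processing starts. The age, duration and power costs of an epoch are

$$g_1=s\bar L(\boldsymbol\tau)+\tfrac12s^2,\qquad g_2=s,\qquad g_3=\bar W(\boldsymbol\tau)-\bar Ps,$$

where $\bar P>0$ is the power budget. Over causal, possibly randomized policies with finite mean waits, the problem is

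$$\gamma^*\triangleq\inf_\pi\ \limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb E[g_1(Y_n,\boldsymbol a_n)]}{\sum_{n\le N}\mathbb E[g_2(Y_n,\boldsymbol a_n)]}\quad\text{s.t.}\quad\limsup_{N\to\infty}\frac{\sum_{n\le N}\mathbb E[g_3(Y_n,\boldsymbol a_n)]}{\sum_{n\le N}\mathbb E[g_2(Y_n,\boldsymbol a_n)]}\le0. \tag{3}$$

## IV. Average-Cost Optimality Equation

Fix a Dinkelbach variable $\gamma\in\mathbb R$ and a dual variable $\lambda\ge0$, and put $\beta\triangleq\gamma+\lambda\bar P$. The one-step cost and the Bellman operator on continuous functions $R:\mathcal Y\to\mathbb R$ are

$$G(y,\boldsymbol a)\triangleq g_1-\gamma g_2+\lambda g_3=\tfrac12s^2-\beta s+s\bar L(\boldsymbol\tau)+\lambda\bar W(\boldsymbol\tau), \tag{4}$$

$$\mathbb TR(y)\triangleq\min_{\boldsymbol a}\big\{G(y,\boldsymbol a)+\mathbb E[R(L(X;\boldsymbol\tau))]\big\}. \tag{5}$$

The operator $\mathbb T$ is nonexpansive in the supremum norm. Since $G$ strictly increases in $s$ for $s\ge\beta$, only $s\in[y,M]$ matters, where $M\triangleq\beta\vee b\tau_{\max}$. On this range, $|\partial G/\partial s|\le C\triangleq2M+|\beta|$. The state enters (5) only through the constraint $s\ge y$, so every function $\mathbb TR$ is $C$-Lipschitz.

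**Theorem 1 (Optimality Equation).** *Assume (1). For PTS and UTS, and for every $\gamma\in\mathbb R$ and $\lambda\ge0$, there are a constant $\rho$ and a continuously differentiable, convex, nondecreasing function $R^*$ on $\mathcal Y$ such that*

$$\rho+R^*=\mathbb TR^*. \tag{6}$$

*The minimum in $\mathbb TR^*(y)$ is attained by a unique action. For some threshold $\sigma\ge0$, this action has the form*

$$\boldsymbol a^*(y)=\big([\sigma-y]^+,\ \boldsymbol\tau^*(y\vee\sigma)\big). \tag{7}$$

*The resulting next state $L^*(x;y)\triangleq L(x;\boldsymbol\tau^*(y\vee\sigma))$ satisfies*

$$\mathbb E\big[(L^*(X;y)-L^*(X;y'))^2\big]\le\tfrac14(y-y')^2,\qquad y,y'\in\mathcal Y. \tag{8}$$

*Proof:* See Appendix A. ∎

Solvability of (6) alone is immediate: apply Schauder's theorem to $R\mapsto\mathbb TR-\mathbb TR(\tau_{\min})$ on the $C$-Lipschitz functions that vanish at $\tau_{\min}$. The substance of Theorem 1 is the contraction (8), which excludes periodic behavior.

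## V. Convergence Guarantee

Value iteration is the recursion $R^{m+1}=\mathbb TR^m$. As in [1, Appendix D], each minimization is exact. We do not analyze the numerical routine that performs it.

**Theorem 2 (Convergence).** *Under the assumptions of Theorem 1, for every continuous $R^0$ there is a constant $c$ such that*

$$R^m-m\rho\longrightarrow R^*+c\quad\text{uniformly on }\mathcal Y.$$

*For each $y$, any minimizing actions in $\mathbb TR^m(y)$ converge to $\boldsymbol a^*(y)$. Among continuous solutions of (6), $\rho$ is unique and $R^*$ is unique up to an additive constant.*

*Proof:* See Appendix B. ∎

Taking $R^0=0$ gives [1, Theorem 3]. Indeed, $\operatorname{span}(R^m-R^*)\to0$ for all $\gamma$ and $\lambda$, which is the mode of convergence used in [1, Appendix D]. When $\rho=0$, the iterates themselves converge to a fixed point of $\mathbb T$. The drift cannot be omitted in general: for $\gamma=\lambda=0$ we have $G\ge\frac32\tau_{\min}^2$, and so $R^m\to\infty$.

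Uniqueness also shows that every continuous solution of (6) is convex, even when the speed limits are active. The nonconvex curve reported in [1, Fig. 4] therefore cannot be an exact solution on $\mathcal Y$.

We now return to the constrained problem and write $\rho(\gamma,\lambda)$ for the constant in (6).

**Corollary 1 (Stationarity).** *Assume (1) and $\bar P>0$. Then $\rho(\gamma,\lambda)$ is the least long-run average of $G$ over causal policies, and $\rho(\gamma^*,\cdot)$ has a maximizer on $[0,\infty)$. For every maximizer $\lambda^*$, the following hold at $(\gamma^*,\lambda^*)$.*

1. *$\rho=0$, so that $R^*=\mathbb TR^*$.*
2. *The stationary deterministic policy $\boldsymbol a^*$ is feasible and optimal for Problem (3).*
3. *Any stationary randomized policy that is optimal in steady state takes the action $\boldsymbol a^*(Y)$ almost surely.*

*Proof:* See Appendix C. ∎

Corollary 1 contains [1, Theorems 1 and 2]. It is not needed for the convergence theorem.

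*Remark (Failure of Span Contraction):* Take $b=1$, $\alpha=2$, $\mathcal Y=[1,2]$, $\gamma=0$ and $\lambda=\bar P=1$. Then

$$\mathbb TR(y)=\tfrac12y^2-y+\min_{1\le\tau\le2}\{y\tau+\tau^{-2}+R(\tau)\}.$$

For $R=0$, the unique minimizer is $2^{1/3}$ at $y=1$ and $1$ at $y=2$. Let $\chi:\mathcal Y\to[0,1]$ be continuous, equal to $1$ near $2^{1/3}$ and to $0$ near $1$. For small $\epsilon>0$, the function $\mathbb T(\epsilon\chi)-\mathbb T0$ equals $\epsilon$ at $y=1$ and $0$ at $y=2$. Its span is therefore no smaller than that of $\epsilon\chi$, so the contraction asserted in [1, Appendix D] does not hold.

## VI. Conclusions

In the model of [1], the optimal policy shrinks the root-mean-square distance between states by a factor of at least two per epoch. This property makes exact value iteration converge, up to its drift, for both PTS and UTS. The proof uses $\alpha\le2$ only in Bernoulli's inequality. It gives no convergence rate. Finding one, and treating processors with a discrete set of speeds, are natural next steps.

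## Appendix A: Proof of Theorem 1

We guess the mean service time $\ell(s)$ used at age $s$, build a value function from the guess, and find a guess that reproduces itself.

Let $\mathcal K$ be the set of $\frac12$-Lipschitz functions $\ell:[0,M]\to[0,M]$. For $\ell\in\mathcal K$, define

$$\sigma\triangleq\min\{t\in[0,M]:t+\ell(t)\ge\beta\},\qquad h(y)\triangleq\int_0^y[t+\ell(t)-\beta]^+\,dt. \tag{9}$$

The function $t+\ell(t)$ increases at rate at least $\frac12$. Hence $h$ is convex and nondecreasing, vanishes on $[0,\sigma]$, and satisfies

$$h'(t_2)-h'(t_1)\ge\tfrac12\big((t_2\vee\sigma)-(t_1\vee\sigma)\big),\qquad t_1\le t_2. \tag{10}$$

For $s\in[0,M]$, put

$$F_s(\boldsymbol\tau)\triangleq s\bar L(\boldsymbol\tau)+\lambda\bar W(\boldsymbol\tau)+\mathbb E[h(L(X;\boldsymbol\tau))].$$

For $s\ge\sigma$, this function has a unique minimizer $\boldsymbol\tau^*(s)$ on $\mathcal T$. Indeed, it is strictly convex if $\lambda>0$, and strictly increasing in each coordinate if $\lambda=0$.

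### A. The Key Inequality

Fix $s\in[\sigma,M]$, let $\boldsymbol\tau=\boldsymbol\tau^*(s)$, and let $\tilde{\boldsymbol\tau}\in\mathcal T$ be arbitrary. Define the random variables

$$L=L(X;\boldsymbol\tau),\quad\tilde L=L(X;\tilde{\boldsymbol\tau}),\quad\delta=\tilde L-L,\quad d=(\tilde L\vee\sigma)-(L\vee\sigma),\quad q=s+h'(L).$$

Taking $t_1=0$ in (10) gives

$$2q\ge\sigma+(L\vee\sigma). \tag{11}$$

We claim that

$$F_s(\tilde{\boldsymbol\tau})-F_s(\boldsymbol\tau)\ge\mathbb E\left[q\,\frac{L+2\tilde L}{2\tilde L^2}\,\delta^2+\frac{d^2}{4}\right]. \tag{12}$$

Let $v_j=\frac12(\tau_j-\tau_j^3/\tilde\tau_j^2)$ and $w_j=w_j(X)$. Then

$$\lambda\big(\bar W(\tilde{\boldsymbol\tau})-\bar W(\boldsymbol\tau)\big)\overset{(a)}{\ge}-\lambda k\,\mathbb E\Big[\sum_jw_j\tau_j^{-k-1}v_j\Big]\overset{(b)}{\ge}-\mathbb E\Big[q\sum_jw_jv_j\Big]\overset{(c)}{\ge}\mathbb E\Big[\frac q2\Big(\frac{L^3}{\tilde L^2}-L\Big)\Big].$$

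- Step (a) is Bernoulli's inequality $r^{k/2}\ge1+\frac k2(r-1)$ with $r=\tau_j^2/\tilde\tau_j^2$. It holds because $k\ge2$.
- Step (b) says that the derivative of $F_s$ at its minimizer is nonnegative in the direction $\boldsymbol v$. This direction is feasible in the box $\mathcal T$, because $v_j$ has the sign of $\tilde\tau_j-\tau_j$.
- Step (c) is Hölder's inequality $L^3\le\tilde L^2\sum_jw_j\tau_j^3/\tilde\tau_j^2$.

Integrating (10) gives $s\delta+h(\tilde L)-h(L)\ge q\delta+d^2/4$. Adding the expectation of this bound to the last display proves (12), since

$$\delta+\frac12\Big(\frac{L^3}{\tilde L^2}-L\Big)=\frac{L+2\tilde L}{2\tilde L^2}\,\delta^2.$$

### B. The Contraction and the Fixed Point

Take $\tilde s\in[\sigma,M]$, $\tilde{\boldsymbol\tau}=\boldsymbol\tau^*(\tilde s)$ and $\tilde q=\tilde s+h'(\tilde L)$. Add (12) to the same inequality with $s$ and $\tilde s$ exchanged. The AM–GM inequality and $(L+2\tilde L)(\tilde L+2L)\ge9L\tilde L$ give

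$$(s-\tilde s)\,\mathbb E[\delta]\ge\mathbb E\left[3\sqrt{\frac{q\tilde q}{L\tilde L}}\;\delta^2+\frac{d^2}2\right].$$

By (11), both $q/L$ and $\tilde q/\tilde L$ are at least $\frac12$. If $L,\tilde L\ge\sigma$, then $d=\delta$ and the integrand is at least $2\delta^2$. Otherwise one of the two ratios is at least $1$, and the integrand is at least $(3/\sqrt2)\delta^2\ge2\delta^2$. Thus $2\mathbb E[\delta^2]\le(s-\tilde s)\mathbb E[\delta]$, and Cauchy–Schwarz yields

$$\mathbb E[\delta^2]\le\tfrac14(s-\tilde s)^2. \tag{13}$$

It follows that $(\Gamma\ell)(s)\triangleq\bar L(\boldsymbol\tau^*(s\vee\sigma))$ defines a map $\Gamma:\mathcal K\to\mathcal K$.

This map is continuous in the supremum norm. If $\ell_i\to\ell$, then $\sigma_i\to\sigma$ and $h_i\to h$ uniformly. For each $s$, the minimizers defining $(\Gamma\ell_i)(s)$ therefore converge to the unique minimizer of the limit problem. Pointwise convergence in $\mathcal K$ is uniform, so $\Gamma\ell_i\to\Gamma\ell$.

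Schauder's theorem [15] states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. The set $\mathcal K$ is convex, and it is compact by Arzelà–Ascoli. We may therefore fix $\ell$ with

$$\ell(s)=\bar L(\boldsymbol\tau^*(s)),\qquad s\in[\sigma,M]. \tag{14}$$

### C. Verification of the Optimality Equation

Put $\varphi(s)=\min_{\mathcal T}F_s$ and $\Phi(s)=\frac12s^2-\beta s+\varphi(s)$, so that $\mathbb Th(y)=\min_{y\le s\le M}\Phi(s)$. Let $\rho\triangleq\Phi(\sigma)$.

*(i) $s\ge\sigma$:* By (14), $\varphi(\tilde s)-\varphi(s)\le(\tilde s-s)\ell(s)$ for all $s,\tilde s\in[\sigma,M]$. Exchanging $s$ and $\tilde s$ and using the continuity of $\ell$ gives $\varphi'=\ell$ on this interval. Hence $\Phi'(s)=s-\beta+\ell(s)=h'(s)$. So $\Phi=\rho+h$ on $[\sigma,M]$, where it is strictly increasing by (10).

*(ii) $0\le s<\sigma$:* Here $\sigma>0$, so $\beta=\sigma+\ell(\sigma)$. Let $u=\sigma-s\in(0,\sigma]$, and let $\tilde{\boldsymbol\tau}$ minimize $F_s$. Apply (12) at the age $\sigma$, with $\boldsymbol\tau=\boldsymbol\tau^*(\sigma)$ and $q=\sigma+h'(L)$. This gives

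$$\begin{aligned}\Phi(s)-\rho&=\tfrac12u^2-u\,\mathbb E[\delta]+F_\sigma(\tilde{\boldsymbol\tau})-F_\sigma(\boldsymbol\tau)\\&\ge\mathbb E\Big[\frac{u^2}2-u\delta+\frac{q\delta^2}{\tilde L}+\frac{d^2}4\Big]\\&\ge\mathbb E\Big[\frac{u^2}2-\frac{u^2\tilde L}{4q}+\frac{d^2}4\Big]\\&\ge\frac14\,\mathbb E\Big[d^2+\frac{u^2}{q}(\sigma-d)\Big].\end{aligned}$$

The second inequality completes the square in $\delta$. The third uses $\tilde L\le(L\vee\sigma)+d\le2q-\sigma+d$, from (11).

The last integrand is clearly positive if $d<\sigma$. If $d\ge\sigma$, then $u\le\sigma\le q$ gives $u^2/q\le d$, so it is at least $d\sigma>0$. Hence $\Phi(s)>\rho$.

By (i) and (ii), the unique minimizer of $\Phi$ on $[y,M]$ is $y\vee\sigma$, and

$$\mathbb Th(y)=\rho+h(y\vee\sigma)=\rho+h(y).$$

This proves (6) and (7) with $R^*=h|_{\mathcal Y}$, and (13) gives (8). ∎

## Appendix B: Proof of Theorem 2

Let

$$r(y,\boldsymbol a)\triangleq G(y,\boldsymbol a)+\mathbb E[R^*(L(X;\boldsymbol\tau))]-\rho-R^*(y).$$

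By Theorem 1, $r\ge0$, with equality exactly at $\boldsymbol a=\boldsymbol a^*(y)$. The errors $e_m\triangleq R^m-m\rho-R^*$ satisfy $e_{m+1}=Ue_m$, where

$$Ue(y)\triangleq\min_{\boldsymbol a}\big\{r(y,\boldsymbol a)+\mathbb E[e(L(X;\boldsymbol\tau))]\big\}. \tag{15}$$

The map $U$ is nonexpansive, and

$$\min e\le Ue(y)\le\mathbb E[e(L^*(X;y))]\le\max e. \tag{16}$$

Hence $\max e_m$ decreases to a limit $A$, and $\min e_m$ increases to a limit $B\le A$. We show that $A=B$.

For $m\ge1$, the errors are uniformly bounded and $2C$-Lipschitz. By Arzelà–Ascoli, the sequence has uniform limit points. Each is $2C$-Lipschitz, with maximum $A$ and minimum $B$. Each limit point $e=\lim e_{m_i}$ also equals $U\tilde e$ for some limit point $\tilde e$, obtained from a subsequence of $e_{m_i-1}$.

Suppose that $e(y)=A$ and $e(y')=B$. By (16), $\tilde e(L^*(X;y))=A$ almost surely. In (15), the value $U\tilde e(y')=B$ requires $r=0$ and $\tilde e(L)=B$ almost surely. The minimizing action is therefore $\boldsymbol a^*(y')$, and $\tilde e(L^*(X;y'))=B$ almost surely. By (8), some task size $x$ of positive probability satisfies

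$$|L^*(x;y)-L^*(x;y')|\le\tfrac12|y-y'|.$$

Thus $\tilde e$ takes the values $A$ and $B$ at points at most half as far apart as $y$ and $y'$. Repeating this $n$ times gives $A-B\le2CM\,2^{-n}$. So $A=B$, and $e_m$ converges uniformly to this constant.

By uniform convergence, every limit point of minimizing actions for $\mathbb TR^m(y)$ is a minimizer for $\mathbb TR^*(y)$, and so equals $\boldsymbol a^*(y)$. These actions lie in a compact set, hence they converge.

Finally, if $(\tilde\rho,\tilde R)$ also solves (6), start the iteration at $R^0=\tilde R$. Then $\tilde R+m(\tilde\rho-\rho)\to R^*+c$, which proves uniqueness. ∎

## Appendix C: Proof of Corollary 1

### A. Long-Run Averages

Write $\theta=(\gamma,\lambda)$ and normalize $R_\theta^*(\tau_{\min})=0$. For $\theta$ in a bounded set, the functions $R^*_\theta$ are uniformly Lipschitz and the constants $\rho(\theta)$ are bounded. If $\theta_i\to\theta$, every limit point of $(\rho(\theta_i),R^*_{\theta_i})$ solves (6) at $\theta$. By uniqueness, this pair is continuous in $\theta$. The unique minimizer $\boldsymbol a^*_\theta(y)$ is then jointly continuous in $(\theta,y)$.

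Run $\boldsymbol a_\theta^*$ from two initial states with the same task sizes. By (8), $\mathbb E[(Y_n-Y_n')^2]\le4^{1-n}(b\tau_{\max})^2$. For $i=1,2,3$, consider the functions

$$y\mapsto\mathbb E\big[g_i(Y_n,\boldsymbol a^*_\theta(Y_n))\mid Y_1=y\big].$$

They are finite sums of functions continuous in $(\theta,y)$. By the last bound and uniform continuity, their spans tend to zero, locally uniformly in $\theta$. By the Markov property, their ranges are nested as $n$ grows. They therefore converge to constants $\bar g_i(\theta)$ that are continuous in $\theta$.

Summing $r\ge0$ along any causal policy gives

$$\sum_{n\le N}\mathbb E[G(Y_n,\boldsymbol a_n)]\ge N\rho+\mathbb E[R^*(Y_1)-R^*(Y_{N+1})], \tag{17}$$

with equality for $\boldsymbol a^*$. Hence $\rho=\bar g_1-\gamma\bar g_2+\lambda\bar g_3$, and this is the least long-run average of $G$.

### B. The Optimal Parameters

A fixed schedule with a sufficiently long constant wait makes the average of $g_3$ negative. Thus $\gamma^*<\infty$, and $\rho(\gamma^*,\lambda)\to-\infty$ as $\lambda\to\infty$. By continuity, a maximizer $\lambda^*$ exists.

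Evaluating the policy for $(\gamma^*,\lambda)$ under the cost for $(\gamma^*,\lambda^*)$ gives

$$0\le\rho(\gamma^*,\lambda^*)-\rho(\gamma^*,\lambda)\le(\lambda^*-\lambda)\,\bar g_3(\gamma^*,\lambda).$$

Let $\lambda\downarrow\lambda^*$, and also $\lambda\uparrow\lambda^*$ if $\lambda^*>0$. At $(\gamma^*,\lambda^*)$ we obtain $\bar g_3\le0$ and $\lambda^*\bar g_3=0$. So $\boldsymbol a^*$ is feasible. Its age $\bar g_1/\bar g_2$ is then at least $\gamma^*$, and $\rho=\bar g_1-\gamma^*\bar g_2\ge0$.

Suppose that $\rho(\gamma^*,\lambda^*)>0$. By continuity, $\rho(\gamma,\lambda^*)\ge0$ for some $\gamma>\gamma^*$. Apply (17) at $(\gamma,\lambda^*)$ and divide by $\sum_{n\le N}\mathbb E[g_2]\ge N\tau_{\min}$. Letting $N\to\infty$ shows that every feasible policy has age at least $\gamma$, which contradicts (3). Hence $\rho=0$ and $\bar g_1/\bar g_2=\gamma^*$. This proves 1) and 2).

A stationary randomized policy that is optimal in steady state satisfies $\mathbb E[r]=\mathbb E[G]=\lambda^*\mathbb E[g_3]\le0$. Since $r\ge0$ vanishes only at $\boldsymbol a^*$, this proves 3). ∎
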